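\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The Exact Minimax Error of Black-box Gradient Estimation,\\ and When Pilot Samples Attain It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite difference (FD) estimators need only the outputs of a simulation, but they converge slowly and their perturbation must be tuned. We determine how accurate any black-box gradient estimator can be, and when pilot samples can do the tuning without loss. We consider arbitrary bounded simulations whose $d$ parameters act through the distributions of unobserved inputs, with Fisher information $J$ per parameter and run. With $n$ runs and $\ell=\log(n/d^{3/2})\to\infty$, the minimax mean squared error over all sequential procedures is $(1+o(1))Jd^2\ell\,\Psi(d/\ell)/n$, for an explicit function $\Psi$. This is $Jd^2(\log n)/n$ when $d\ll\ell$, and $\frac{4\sqrt2}{3\pi}J(d\ell)^{3/2}/n$ when $d\gg\ell$. The formula holds for Gaussian inputs, and for every regular analytic input family when a run uses many more than $\log n$ inputs per parameter. A weighted FD estimator attains it, with $J$ as its only model constant. For Gaussian inputs with $J$ known only up to a fixed factor, the minimax constant remains attainable if and only if $d\to\infty$, and a negligible pilot then suffices.
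\end{abstract}

\section{Introduction}\label{sec:intro}

Gradient estimators in stochastic simulation are either direct or indirect. When the parameters govern the input distributions and the inputs are visible, the likelihood ratio (LR) method has mean squared error (MSE) of order $1/n$ \citep{ReimanWeiss,Glynn}. When only outputs are visible, one uses finite differences. The central difference (CFD) has MSE of order $n^{-2/3}$, and its best perturbation depends on an unknown third derivative \citep{FoxGlynn}.

\citet{LLZ} estimate this perturbation from pilot samples and reuse the pilot in the final estimate. For a fixed model, their estimator can match the CFD with the oracle perturbation, and it sometimes does better. The oracle CFD is therefore not the limit of black-box accuracy. They suggest extrapolation and high-dimensional problems as further directions. Two questions follow. What is the limit? And can a pilot reach it without knowledge of the model?

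We answer both for bounded simulations with the structure of their queueing example. The parameters enter through the input distributions, while the map from inputs to output is unknown and may be discontinuous. We assume no bound on any derivative.

\subsection{Main Contributions}

1. \textit{We determine the minimax MSE, including its constant, jointly in the budget and the dimension.} Theorem \ref{thm:main} gives a single formula whenever $n/d^{3/2}\to\infty$. In one dimension it is $J(\log n)/n$, against the LR bound $J/n$. Black-box estimation thus comes within a factor $\log n$ of the LR bound, and no closer. The dependence on the dimension changes at $d\asymp\log n$, and the formula describes the whole crossover.

2. \textit{We show that the formula is universal.} The input family enters only through its Fisher information. The same weights and rescaled perturbations are optimal for normal, exponential, Poisson and Bernoulli inputs.

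3. \textit{We determine when the perturbation can be learned without loss.} Suppose that $J$ is unknown. In growing dimension, a pilot of size $o(n)$ recovers the minimax constant, even over ranges of $J$ as wide as $\exp(o(d^{1/4}))$. In bounded dimension, every procedure that attains the constant at one value of $J$ loses an unbounded factor at any fixed larger multiple of it (Theorem \ref{thm:pilot}).

\subsection{Literature Review}

The closest published minimax result is that of \citet{LamLiZhang}. Under a bound on the third-order Taylor remainder, they show that the CFD is rate-optimal. Their bounds for general estimators leave gaps in the constant and the dimension. Higher-order schemes go back to \citet{Fabian} and \citet{PT}; see \citet{Akhavan} for a recent analysis over H\"older classes. Our estimator uses one run per random direction, as do those of \citet{Spall} and \citet{Flaxman}. Nearly parametric rates for analytic functions under a given design are classical \citep{GLT}.

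Pilot calibration was proposed by \citet{LiLam} and developed by \citet{LLZ} and \citet{LiLamPeng}. Their limits are taken at a fixed model, and their benchmark is the best CFD. Our guarantees are uniform over models, and our benchmark is the best sequential procedure. Our selection rule follows \citet{Lepski}.

The proofs use several known ideas. Duality between linear estimators and lower bounds, evaluated by complex analysis, is the method of \citet{PSW} for population recovery. \citet{Newman} used Blaschke products to build extremal exponential sums. We place the zeros at weighted Fekete points \citep{SaffTotik}, and we use the differentiation formula of \citet{Boas}. Turning signed kernels into reductions between statistical models follows \citet{LBP1,LBP2}. One of our kernels is built from the Poisson estimator \citep[see][]{Beskos}.

\subsection{Organization}

Section \ref{sec:background} states the model. Section \ref{sec:formula} builds a difference formula, and Section \ref{sec:estimator} shows that the resulting estimator is minimax. Section \ref{sec:pilot} treats unknown $J$, Section \ref{sec:dfo} applies the estimator to optimization, and Section \ref{sec:conclusions} concludes. The proofs are in the appendices.

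\section{Background}\label{sec:background}

A run at $\theta\in\Theta^d\subset\R^d$ draws an unobserved input $X$ and returns $Y(\theta)\in[-1,1]$. The conditional law of $Y$ given $X$ does not depend on $\theta$. We call this law the \emph{system}; it is otherwise arbitrary. With $H(x)=\E[Y\mid X=x]$, the performance measure is $\alpha(\theta)=\E_\theta H(X)$. Every run uses fresh randomness, so common random numbers are excluded.

A \emph{procedure} chooses $n$ points sequentially, possibly at random, makes one run at each, and returns an estimate $\widehat\Delta$. We study
\[
R_n=\inf_{\text{procedures}}\ \sup_{\text{systems}}\ \E\|\widehat\Delta-\nabla\alpha(0)\|^2
\]
under either of the following assumptions.

\begin{assumption}\label{ass:gauss}
$\Theta=\R$ and $X\sim\mathcal N(\theta,J^{-1}I_d)$.
\end{assumption}

\begin{assumption}\label{ass:general}
$X$ consists of $d$ independent streams, and stream $j$ contains $N$ independent draws from $P_{\theta_j}$, where $N/\log n\to\infty$. The family $(P_\theta)_{\theta\in\Theta}$ is fixed, and $0$ is interior to $\Theta$. Near $0$ we have $dP_\theta/dP_0=e^{l(\theta,x)}$, where $l(\cdot,x)$ is holomorphic in a fixed disc about $0$, real on the real axis, and zero at $0$. On this disc $|l(\theta,x)|\le\bar l(x)$, with $\E_0e^{\bar l}<\infty$. Finally, $I=\E_0[l'(0,\cdot)^2]>0$, and we put $J=NI$.
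\end{assumption}

Assumption \ref{ass:general} covers all regular one-parameter exponential families. An example is a Markovian queue whose parameters are the changes in its log-rates and whose output indicates a long delay. If $X$ were observed, the LR estimator would have MSE at most $dJ/n$.

Throughout, $d$ may depend on $n$, subject only to
\[
\ell=\log(n/d^{3/2})\to\infty .
\]
For $c>0$ and $\rho>0$ define
\begin{equation}\label{eq:Psi}
\begin{gathered}
v_c(s)=\frac2\pi\Big(\frac cs+\operatorname{artanh}s\Big),\qquad Q(c)=\int_0^1\log\big(1+v_c(s)^{-2}\big)\,ds,\\
\Psi(\rho)=\sup_{c>0}\frac{1-\rho\,Q(c)/2}{1+c},\qquad R^*(J)=\frac{Jd^2\ell}{n}\,\Psi\Big(\frac d\ell\Big).
\end{gathered}
\end{equation}
For $L\ge1$ put $V(L)=L\Psi(d/(2L))$, so that $R^*(J)=2Jd^2V(\ell/2)/n$.

\begin{lemma}\label{lem:Psi}
We have $\Psi(\rho)\to1$ as $\rho\to0$, and $\sqrt\rho\,\Psi(\rho)\to4\sqrt2/(3\pi)$ as $\rho\to\infty$. Uniformly in $d$ and $L$, $V(L)\asymp L\min\{1,\sqrt{L/d}\}$, and $V((1+x)L)=(1+O(|x|))V(L)$ for $|x|\le1/2$.
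\end{lemma}

Let $\cA$ be the set of performance measures under Assumption \ref{ass:gauss} with $J=1$. If $X\sim\mathcal N(\theta,I_d)$ and $Z$ is an independent standard normal vector, then $tX+\sqrt{1-t^2}Z\sim\mathcal N(t\theta,I_d)$. Hence
\begin{equation}\label{eq:dilate}
\alpha\in\cA,\ 0<t\le1\quad\Longrightarrow\quad\alpha(t\,\cdot)\in\cA .
\end{equation}

The number $\eta>0$ is small and fixed, and is sent to $0$ last. Unless stated otherwise, $C$ and $O(\cdot)$ denote absolute constants, and subscripts show dependence. Terms $o(1)$ tend to $0$ as $L$ or $\ell$ grows, for fixed $\eta$ and uniformly in $d$.

\section{A Difference Formula for Unobserved Inputs}\label{sec:formula}

We will average central differences over directions and combine the radii $\sqrt\lambda$ with signed weights. The construction rests on the transform of a noncentral chi-square variable:
\begin{equation}\label{eq:chi}
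\E e^{-it\chi^2_D(\lambda)/2}=(1+it)^{-D/2}e^{-z(t)\lambda},\qquad z(t)=\frac{it}{2(1+it)}.
\end{equation}
Thus a bounded function of a Gaussian input can produce the response $e^{-z(t)\|\theta\|^2}$ with amplitude $(1+t^2)^{-d/4}$. To reach bias $e^{-L}$, the weights should extrapolate this response to $\lambda=0$ with error $e^{-g_L(t)}$, where
\[
g_L(t)=L-\frac d4\log(1+t^2).
\]

\subsection{An Extremal Exponential Sum}

Put $m=\min\{1,\sqrt{L/d}\}$, $\gamma=\eta m$ and $G(v)=\frac12\log(1+4/v^2)$. Among all finite families of real numbers with $|t_k|\ge\eta^2m$, of any size, choose one that maximizes
\begin{equation}\label{eq:fekete}
\sum_kg_L(t_k)-\sum_{j<k}G(1/t_j-1/t_k).
\end{equation}
With $z_k=z(t_k)$, define $B$, $S$, $b$ and the exponential sum $\cK$ by
\[
B(z)=\prod_k\frac{z-z_k}{z+\bar z_k},\quad S(z)=B\Big(\frac{z+\gamma}{1+2\gamma}\Big),\quad b=2\sum_k\Re z_k,\quad\int_0^\infty\cK(\lambda)e^{-z\lambda}d\lambda=1-B(z).
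\]
Let $\cK_0(x)=\mathsf J_1(2\sqrt x)/\sqrt x$, where $\mathsf J_\nu$ is the Bessel function. Its Laplace transform is $1-e^{-1/z}$, and $|\cK_0(x)|\le\min\{1,Cx^{-3/4}\}$.

\begin{proposition}\label{prop:kernel}
The maximum in \eqref{eq:fekete} is attained. For all $d$ and all $L\ge L_0(\eta)$:
\begin{itemize}
\item[(a)] $\cK(0)=b$, $|\cK|\le b$, and the function $\theta\mapsto e^{-L}\Re\cK(\|\theta\|^2)/b$ belongs to $\cA$;
\item[(b)] $|S(z(t))|\le\exp\{-g_L(t)+C\sqrt\eta L\}$ for all real $t$;
\item[(c)] $2b=(1+O(\sqrt\eta))V(L)$;
\item[(d)] $\bar\cK(x)=\cK(x/b)/b$ satisfies $\|\bar\cK-\cK_0\|_{L^2(0,\infty)}\le CL^{-1/4}$.
\end{itemize}
\end{proposition}

The same function therefore serves both bounds. By (a) it is, after scaling, the response of a system. By (b) it is, after damping, an accurate extrapolation formula.

\subsection{Averaging over Scales}

The sharp constant comes from averaging dilations of $\cK$. Write $\|f\|_*=\int_0^\infty|f(x)|x^{-1/2}dx$. Call $F$ a \emph{profile} if it is a real even Schwartz function whose Fourier transform is supported in $(-1,1)$.

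\begin{lemma}\label{lem:scales}
(a) There is a rapidly decreasing function $\omega$ on $[1,\infty)$, depending only on $\eta$, with $\int\omega=1$ and $\|\int_1^\infty\omega(\beta)\beta\cK_0(\beta\,\cdot)d\beta\|_*\le2(1+\eta)^2$.

(b) For each profile $F$ there is a bounded $\omega_F$ with $F(2\sqrt x)=\int_0^1\omega_F(\beta)\cK_0(\beta x)d\beta$ for $x\ge0$.
\end{lemma}

\section{The Minimax FD Estimator}\label{sec:estimator}

\subsection{Constructing the Estimator}

Take $L=(1+\eta^{1/3})\ell/2$ and set
\[
\cK_\gamma(\lambda)=(1+2\gamma)\cK((1+2\gamma)\lambda)e^{-\gamma\lambda},\qquad\mu(\lambda)=\Re\int_1^\infty\omega(\beta)\beta\cK_\gamma(\beta\lambda)d\beta,\qquad M=\|\mu\|_* .
\]
Draw $\lambda$ from the density $|\mu(\lambda)|/(M\sqrt\lambda)$. Independently draw $u$ uniformly from the unit sphere of $\R^d$. For a working value $J'$ of the information, make one run and form
\begin{equation}\label{eq:W}
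W(J')=dM\sqrt{J'}\,\operatorname{sign}(\mu(\lambda))\,Y\big(\sqrt{\lambda/J'}\,u\big)\,u .
\end{equation}
Set $W(J')=0$ if the point lies outside $\Theta^d$. The estimator is the average of $n$ independent copies of $W((1+\eta)J)$. It is a weighted CFD, because $u$ is symmetric: when $\Theta=\R$,
\[
\E W(J')=\int_0^\infty\mu(\lambda)\;d\cdot\E\Big[\frac{\alpha(hu)-\alpha(-hu)}{2h}\,u\Big]\,d\lambda,\qquad h=\sqrt{\lambda/J'} .
\]

\subsection{Asymptotic Analyses}

\begin{proposition}\label{prop:upper}
Under Assumption \ref{ass:gauss} or \ref{ass:general}, for large $n$,
\begin{equation}\label{eq:var}
\|W(J')\|^2\le d^2M^2J'\le(1+C\eta^{1/3})\,nR^*(J')\qquad\text{for all }J'>0.
\end{equation}
Moreover, uniformly over systems and over $J'\ge(1+\eta)J$,
\begin{equation}\label{eq:bias}
\|\E W(J')-\nabla\alpha(0)\|^2=o(R^*(J')).
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:main}
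Under Assumption \ref{ass:gauss} or \ref{ass:general}, if $n/d^{3/2}\to\infty$, then $R_n=(1+o(1))R^*(J)$. In particular,
\[
R_n\sim\frac{Jd^2\log n}{n}\quad\text{if }d/\ell\to0,\qquad\qquad R_n\sim\frac{4\sqrt2}{3\pi}\,\frac{J(d\ell)^{3/2}}{n}\quad\text{if }d/\ell\to\infty.
\]
\end{theorem}

Both results are proved in Appendix \ref{app:main}. We draw three conclusions.
\begin{enumerate}
\item The ratio of the black-box risk to the LR bound $dJ/n$ is asymptotic to $d\ell\,\Psi(d/\ell)$. It diverges in every dimension, so no black-box procedure has the canonical rate.
\item The estimator \eqref{eq:W} is linear and its design is chosen in advance. When $J$ is known, sequential sampling and nonlinear reuse of samples cannot improve even the constant.
\item Some growth of $N$ is necessary. Take $d=1$ and Bernoulli inputs with mean $(1+\theta)/2$, so that $J=N$. Then $\alpha$ is a polynomial of degree at most $N$, and Bernstein's inequality gives $|\alpha'(0)|\le N\max_{[-1,1]}|\alpha|$. By duality, $\alpha'(0)$ is the integral of $\alpha$ against a fixed signed measure of total variation at most $N$. Hence $R_n\le N^2/n$, which is $o(R^*(J))$ if $N=o(\log n)$.
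\end{enumerate}

\section{Implementation with Pilot Samples}\label{sec:pilot}

The user of a black box may not know how many inputs it draws, or from which family. Suppose that $\Theta=\R$ and that only $J\in[J_-,J_+]$ is known. Choosing $J'$ in \eqref{eq:W} amounts to choosing the size of the perturbation. Algorithm \ref{alg} selects the largest size whose mean agrees with those of all smaller sizes. It uses the fact that in high dimension the length of a bias vector is much cheaper to estimate than the vector itself.

\begin{algorithm2e}[t]
\caption{Pilot-tuned minimax FD estimator.}\label{alg}
\textit{\textbf{Input:}} The budget $n$, the range $[J_-,J_+]$ and the tolerance $\eta$.

\textit{\textbf{Step 1.} Select the perturbation.}
\begin{enumerate}
\item Set $K=\lceil\log(J_+/J_-)/\log(1+\eta)\rceil$ and $J_k=(1+\eta)^{k+1}J_-$ for $0\le k\le K$. Set $n_0=\lceil2000n/(\eta\sqrt d)\rceil$. Let $p\ge3$ be the least odd integer with $K(1+\eta)^K2^{-p}\le\eta$.
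\item For each $k$ and each $i\le p$, form independent averages $\bar W_{ki}$ and $\bar W'_{ki}$ of $n_0$ copies of $W(J_k)$.
\item For $j>k$, let $T_{jk}$ be the median over $i$ of $\langle\bar W_{ji}-\bar W_{ki},\bar W'_{ji}-\bar W'_{ki}\rangle$. Let $\widehat k$ be the least $k$ such that $T_{jk}\le\eta R^*(J_j)$ for all $j>k$.
\end{enumerate}
\textit{\textbf{Step 2.} Estimate the gradient.} Spend the remaining runs on copies of $W(J_{\widehat k})$.

\textit{\textbf{Output:}} The average of these copies.
\end{algorithm2e}

\begin{theorem}\label{thm:pilot}
Let $\Theta=\R$ and $n/d^{3/2}\to\infty$.
\begin{itemize}
\item[(i)] Suppose that $d\to\infty$ and $\log(J_+/J_-)=o(d^{1/4})$. Then the pilot of Algorithm \ref{alg} uses $o(n)$ runs. Under Assumption \ref{ass:gauss} or \ref{ass:general}, with $J\in[J_-,J_+]$, the worst-case MSE is at most $(1+C\eta^{1/3}+o(1))R^*(J)$. Under Assumption \ref{ass:gauss} this is uniform in $J$.
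\item[(ii)] Suppose that Assumption \ref{ass:gauss} holds, $d$ is bounded and $\kappa>1$ is fixed. If a procedure has worst-case MSE $(1+o(1))R^*(J_-)$ when $J=J_-$, then its worst-case MSE when $J=\kappa J_-$, divided by $R^*(\kappa J_-)$, tends to infinity.
\end{itemize}
Consequently, under Assumption \ref{ass:gauss} with a fixed ratio $J_+/J_->1$, some procedure is asymptotically minimax simultaneously for all $J\in[J_-,J_+]$ if and only if $d\to\infty$.
\end{theorem}

The proof is in Appendix \ref{app:pilot}. Part (ii) covers any number of stages and any way of reusing samples. It does not conflict with the results of \citet{LLZ} and \citet{LiLamPeng}, in which the model stays fixed as $n$ grows.

\section{Derivative-Free Optimization}\label{sec:dfo}

Under Assumption \ref{ass:gauss} with $J=1$, the estimator applies at any point, because $\cA$ is invariant under translation. Also $\|\nabla^2\alpha\|\le\E|Z_1^2-1|\le1$. The iteration $\theta_{k+1}=\theta_k-\widehat\Delta_k$ therefore satisfies
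\[
\alpha(\theta_{k+1})\le\alpha(\theta_k)-\tfrac12\|\nabla\alpha(\theta_k)\|^2+\tfrac12\|\widehat\Delta_k-\nabla\alpha(\theta_k)\|^2.
\]
Summing over $T$ steps bounds the average of $\E\|\nabla\alpha(\theta_k)\|^2$ by $4/T$ plus the worst-case MSE. By Proposition \ref{prop:upper}, this is at most $\epsilon^2$, for small $\epsilon$, after
\[
O\Big(\epsilon^{-4}d^{3/2}\log(1/\epsilon)\,\min\{d,\log(1/\epsilon)\}^{1/2}\Big)
\]
runs. The step length and the batch size are constant, and the system may be discontinuous. We do not claim that this bound is optimal.

\section{Conclusions}\label{sec:conclusions}

For simulations driven by parametric inputs, the limit of black-box accuracy is the explicit quantity \eqref{eq:Psi}. It depends on the model only through the Fisher information. A pilot can replace knowledge of this number in growing dimension, and cannot in bounded dimension.

The results are asymptotic in $\log(n/d^{3/2})$. We report no experiments and make no claim about small budgets. We also leave open the effect of common random numbers, the constant for heavy-tailed outputs, and the widest range of $J$ allowed in Theorem \ref{thm:pilot}(i).

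\appendix

\section{Proofs in Sections \ref{sec:background} and \ref{sec:formula}}

\subsection{Proof of Lemma \ref{lem:Psi}}

The function $Q$ is positive, decreasing and bounded, which gives the limit at $0$. By dominated convergence, $c^2Q(c)\to\pi^2/12$ as $c\to\infty$. As $\rho\to\infty$, positive values in \eqref{eq:Psi} require $c\to\infty$. Hence
\[
\Psi(\rho)\sim\sup_{c>0}\frac1c\Big(1-\frac{\pi^2\rho}{24c^2}\Big)=\frac{4\sqrt2}{3\pi\sqrt\rho}.
\]
Since $\Psi$ is positive and nonincreasing, the order of $V$ follows. Finally,
\begin{equation}\label{eq:V}
V(L)=\sup_{c>0}\frac{L-dQ(c)/4}{1+c}
\end{equation}
is convex and increasing in $L$, and $V(2L)\le CV(L)$. This gives the last claim.\qed

\subsection{An Obstacle Problem}

\begin{lemma}\label{lem:obstacle}
Let $\mathcal U_L$ be the set of nonnegative superharmonic functions $U$ on $\{\Re w>0\}$ with $U(1+iv)\ge g_L(1/v)$ for all real $v\ne0$. Every $U\in\mathcal U_L$ has $\liminf_{w\downarrow0}U(w)/w\ge V(L)$. Some $U_L\in\mathcal U_L$ has $\lim_{w\downarrow0}U_L(w)/w=V(L)$.
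\end{lemma}

\begin{proof}
Let $w_c(\zeta)=\frac2\pi(c\zeta+\arctan\zeta)$, so that $w_c'(\zeta)=\frac2\pi(c\zeta^2+c+1)/(\zeta^2+1)$. This is the Schwarz--Christoffel map of the right half-plane onto the right half-plane minus the slits $\{1+iv:|v|\ge\min_{0<s<1}v_c(s)\}$. It sends $(-i,i)$ onto the imaginary axis, and $\pm i/s$ to $1\pm iv_c(s)$.

Let $P_c$ be the Poisson integral of the data $0$ on $(-i,i)$ and $g_L(1/v_c(s))$ at $\pm i/s$. For $U\in\mathcal U_L$, the minimum principle gives $U\circ w_c\ge P_c$. As $x\downarrow0$,
\begin{equation}\label{eq:Pc}
\frac{P_c(x)}{w_c(x)}=\frac{2x}{\pi w_c(x)}\int_0^1\frac{g_L(1/v_c(s))}{1+x^2s^2}\,ds\longrightarrow\frac{L-dQ(c)/4}{1+c}.
\end{equation}
With \eqref{eq:V}, this proves the first claim.

For the second, let $f$ be the bounded continuous function that equals $\max\{g_L(1/v),0\}$ at $1+iv$, vanishes on the imaginary axis, and is harmonic off the line $\Re w=1$. Let $U_L$ be its least superharmonic majorant. Such a majorant is continuous, and is harmonic wherever it exceeds $f$ or $f$ is harmonic \citep[see][Chapter 2]{CC}. We have $0<U_L\le L\min\{1,\Re w\}$. So $U_L$ is harmonic off the closed set $E$ of points $1+iv$ at which $U_L=g_L(1/v)$. This set is symmetric in $v$ and avoids a neighborhood of $v=0$. It is nonempty, since otherwise $U_L$ would vanish.

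We show that $E$ is a pair of slits. Use the variable $p=1/(w-1)$, in which the domain is $\{|p+\frac12|>\frac12\}\cup\{\infty\}$. The obstacle at $p=it$ is $g_L(t)=L-h(it)$, where $h(p)=\frac d2\log|1+p|$. Suppose that $it_2\in E$ and $0<|t_1|<t_2$. Put $a=(t_1+t_2)/2>0$, and let $p^*$ be the reflection of $p$ in the line $\Im p=a$. If $\Im p<a$, then $|p^*+x|>|p+x|$ for every real $x$. Therefore
\[
\widetilde U(p)=U_L(p^*)+h(p^*)-h(p)
\]
is defined, nonnegative and superharmonic on the part of the domain below this line. It equals $U_L$ on the line, and it is at least $L-h(p)$ on the imaginary axis.

In that part of the domain, $U_L-\widetilde U$ is thus bounded above, nonpositive on $E$, and subharmonic off $E$. Its boundary values are nonpositive, except possibly at $0$ and $\infty$. The extended maximum principle gives $U_L\le\widetilde U$. In particular $U_L(it_1)\le\widetilde U(it_1)=g_L(t_1)$, so $it_1\in E$.

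Hence $E=\{1+iv:|v|\ge v_0\}$ for some $v_0>0$. The number $\min_sv_c(s)$ runs continuously from $0$ to $\infty$ with $c$, so it equals $v_0$ for some $c$. For this $c$, the function $U_L\circ w_c$ is bounded and harmonic with the boundary values of $P_c$. It therefore equals $P_c$, and \eqref{eq:Pc} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:kernel}}

The numbers $1/t_k$ lie in a bounded interval, so $G$ is bounded below by a positive constant on their differences. Thus \eqref{eq:fekete} tends to $-\infty$ with the number of points. For a given number of points it is upper semicontinuous and tends to $-\infty$ as any $|t_k|\to\infty$. A maximizer therefore exists. Its points are distinct, and it is nonempty because $g_L(\eta^2m)>0$.

Since $1/(2z(t))=1-i/t$, the $k$th factor of $B(z(t))$ has modulus $e^{-G(1/t-1/t_k)}$. Neither adding nor deleting a point increases \eqref{eq:fekete}, so
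\begin{align}
-\log|B(z(t))|&\ge g_L(t)\quad\text{for }|t|\ge\eta^2m,\label{eq:add}\\
\sum_{j\ne k}G(1/t_j-1/t_k)&\le g_L(t_k)\quad\text{for every }k.\label{eq:delete}
\end{align}
Wherever $g_L(t)\ge0$ we have
\begin{equation}\label{eq:support}
t^2/(1+t^2)\le\log(1+t^2)\le4L/d .
\end{equation}
By \eqref{eq:delete} this applies to each $t_k$, and so $|z_k|\le m$.

\textbf{Proof of (a):} Partial fractions give $\cK(\lambda)=\sum_kc_ke^{-\bar z_k\lambda}$. Expanding $B$ at infinity gives $\sum_kc_k=b$. By \eqref{eq:delete},
\[
|c_k|=2\Re z_k\prod_{j\ne k}\Big|\frac{z_j+\bar z_k}{z_j-z_k}\Big|\le2\Re z_k\;e^L(1+t_k^2)^{-d/4}.
\]
By \eqref{eq:chi}, $\cK(\|\theta\|^2)$ is the mean of $\sum_kc_k(1-it_k)^{d/2}e^{it_k\|X\|^2/2}$, whose modulus is at most $be^L$. Next, $B(z_k)=0$ gives $\int_0^\infty\cK(\lambda)\overline{\cK(\lambda+s)}d\lambda=\overline{\cK(s)}$. Hence $\|\cK\|_2^2=b$, and $|\cK(s)|\le b$ by the Cauchy--Schwarz inequality.

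\textbf{Proof of (b):} The function $-\log|B(p/(2+2p))|$ is nonnegative and superharmonic for $\Re p>0$. Its value at $p=2\gamma+i(1+2\gamma)t$ is $-\log|S(z(t))|$. Write $g^+=\max\{g_L,0\}$ and $T=(1+2\gamma)t+2\gamma T_0$, with $T_0$ standard Cauchy. Comparing with the Poisson integral and using \eqref{eq:add},
\[
-\log|S(z(t))|\ge\E g^+(T)-L\,\P(|T|<\eta^2m)\ge\E g^+(T)-\eta L.
\]
By \eqref{eq:support}, $|t(g^+)'(t)|\le2L$ and $|(g^+)'|\le\sqrt{dL}\le L/m$. Therefore
\[
\E g^+(T)\ge g^+(t)-4\gamma L-L\,\E\min\{1,2\eta|T_0|\}\ge g_L(t)-C\sqrt\eta L.
\]

\textbf{Proof of (c):} By (b), $U(w)=-\log|S(1/(2w))|$ lies in $\mathcal U_{(1-C\sqrt\eta)L}$. Also $U(w)/w\to2b(1+2\gamma)$ as $w\downarrow0$. Lemmas \ref{lem:Psi} and \ref{lem:obstacle} give the lower bound on $b$.

For the upper bound, put $v_k=1/t_k$. Let $I_k$ be the interval of length $\delta$ that starts at $v_k$ and points away from $0$. Let $\nu$ be the sum of the uniform probability measures on these intervals, and set
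\[
U^\nu(w)=\int\log\Big|\frac{w+1-iv}{w-1-iv}\Big|\,\nu(dv).
\]
This function is continuous, is harmonic off the points $1+iv$ with $v\in\bigcup_kI_k$, and vanishes on the imaginary axis and at infinity.

Fix $v\in I_k$. The contribution of $I_j$ to $U^\nu(1+iv)$ is the average of $G$ over an interval of length $\delta$ lying within $2\delta$ of $v_k-v_j$. It is always at most $A+C$, where $A=\log(1/\delta)$. If $|v_k-v_j|\ge A\delta$, it is at most $(1-2/A)^{-2}G(v_k-v_j)$, because $G(ax)\le a^{-2}G(x)$ for $0<a\le1$. If $|v_k-v_j|<A\delta$, then $G(v_k-v_j)\ge A-\log A$. So for small $\delta=\delta(\eta)\le\eta$, each contribution with $j\ne k$ is at most $(1+\eta)G(v_k-v_j)$. By \eqref{eq:delete} and $|v|\ge|v_k|$,
\[
U^\nu(1+iv)\le(1+\eta)g_L(t_k)+C_\eta\le(1+\eta)g_{L+C_\eta}(1/v).
\]
The maximum principle gives $U^\nu\le(1+\eta)U_{L+C_\eta}$. Divide by $w$ and let $w\downarrow0$ to obtain
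\[
2b=\sum_k\frac2{1+v_k^2}\le e^\delta\int\frac{2\,\nu(dv)}{1+v^2}\le e^\delta(1+\eta)V(L+C_\eta).
\]
Lemma \ref{lem:Psi} now gives (c). In particular $b\asymp Lm$.

\textbf{Proof of (d):} Since $|z_k|\le m$, we have $\log B(z)=-b/z+O(bm/|z|^2)$ for $|z|\ge8m$. Also $|B|=1$ on the imaginary axis. With $b\asymp Lm$, this gives
\[
|B(iby)-e^{-1/(iy)}|\le\min\{2,C/(Ly^2)\}\qquad\text{for all real }y\ne0.
\]
The Laplace transform of $\bar\cK$ is $1-B(bz)$, so Plancherel's theorem proves (d).\qed

\subsection{Proof of Lemma \ref{lem:scales}}

(a) The triangular wave of period $4(1+\eta)$ that equals $u$ on $|u|\le1+\eta$ has a sine series $\sum_ja_j\sin(r_ju)$ with $\sum_j|a_j|=1+\eta$. Convolve it with a smooth even probability density on $[-\eta,\eta]$, and call the result $T$. The coefficients of $T$ decrease rapidly and are no larger in modulus, and $T(u)=u$ on $[-1,1]$. Now average $sT(u/s)$ over $s$, using a smooth density supported in $(1,1+\eta)$. This gives a Schwartz function $a$ on $(0,\infty)$, vanishing near $0$, with
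\[
\int_0^\infty|a|\le(1+\eta)^2,\qquad\int_0^\infty a(r)\sin(ur)\,dr=u\quad(|u|\le1).
\]
Differentiate in $u$. Since $\mathsf J_0(ur)$ is an average of $\cos(u'r)$ over $|u'|\le|u|$, we get $\int ra(r)\mathsf J_0(ur)dr=1$ for $|u|\le1$.

Put $\mu_0(x)=2a(2\sqrt x)$, so that $\|\mu_0\|_*=2\int|a|$. Its Hankel transform $\tilde\mu(s)=\int\mu_0(x)\mathsf J_0(2\sqrt{sx})dx$ is a Schwartz function equal to $1$ on $[0,1]$. This transform is its own inverse, and $\int_0^\beta\mathsf J_0(2\sqrt{sx})ds=\beta\cK_0(\beta x)$. Integration by parts gives $\mu_0(x)=\int_1^\infty\omega(\beta)\beta\cK_0(\beta x)d\beta$ with $\omega=-\tilde\mu'$.

(b) A smooth even function of $u$ is a smooth function of $u^2$. So $F(r)=\int_0^1f(u^2)\cos(ur)du$, where $f$ is smooth and vanishes near $1$. With $r=2\sqrt x$,
\[
\cK_0(\beta x)=\frac4{\pi\beta}\int_0^{\sqrt\beta}\sqrt{\beta-u^2}\,\cos(ur)\,du .
\]
Take $\omega_F(\beta)=\frac\beta2\int_\beta^1f''(y)(y-\beta)^{-1/2}dy$. By Fubini's theorem,
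\[
\int_s^1\frac{4\omega_F(\beta)}{\pi\beta}\sqrt{\beta-s}\,d\beta=\int_s^1(y-s)f''(y)\,dy=f(s),
\]
which proves the claim.\qed

\section{Proofs in Section \ref{sec:estimator}}\label{app:main}

The upper bound in Theorem \ref{thm:main} follows from Proposition \ref{prop:upper} on letting $\eta\to0$. We prove that proposition and the lower bound first for Gaussian inputs, and then transfer them.

\subsection{Proof of Proposition \ref{prop:upper} for Gaussian Inputs}

\textbf{Proof of \eqref{eq:var}:} Put $b'=(1+2\gamma)b$ and $\sigma=\gamma/b'\asymp\eta/L$. Then $\cK_\gamma(\lambda)=b'\cK_1(b'\lambda)$, where $\cK_1(x)=\bar\cK(x)e^{-\sigma x}$. Splitting the integral at $1/L$ and using Proposition \ref{prop:kernel}(a) and (d),
\[
\|\cK_1-\cK_0\|_*\le\frac4{\sqrt L}+CL^{-1/4}\Big(\int_{1/L}^\infty e^{-2\sigma x}\frac{dx}x\Big)^{1/2}+\|(1-e^{-\sigma x})\cK_0\|_*=o(1).
\]
Since $\|\beta f(\beta\,\cdot)\|_*=\sqrt\beta\|f\|_*$, Lemma \ref{lem:scales}(a) gives $M\le\sqrt{b'}\,(2(1+\eta)^2+o(1))$. Proposition \ref{prop:kernel}(c) and Lemma \ref{lem:Psi} now give \eqref{eq:var}.

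\textbf{Proof of \eqref{eq:bias}:} By rescaling and \eqref{eq:dilate}, we may assume that $J'=1$ and $\alpha\in\cA$. Let $A(\lambda)=d\,\lambda^{-1/2}\,\E[u\,\alpha(\sqrt\lambda u)]$, so that $\E W(1)=\int\mu A$. Let $L'=(1-C\sqrt\eta)L$, with $C$ from Proposition \ref{prop:kernel}(b). We claim that
\begin{equation}\label{eq:claim}
\Big\|\int_0^\infty\cK_\gamma A-\nabla\alpha(0)\Big\|\le C_\eta L^2e^{-L'}\qquad\text{for all }\alpha\in\cA.
\end{equation}
Applying \eqref{eq:claim} to $\alpha(\cdot/\sqrt\beta)$ gives the same bound for $\beta\cK_\gamma(\beta\,\cdot)$, multiplied by $\sqrt\beta$. Integrating against $\omega$ gives it for $\mu$. For small $\eta$ we have $2L'\ge(1+\eta)\ell$. The squared bias is then $o(d^{3/2}/n)$, which is $o(R^*(1))$ by Lemma \ref{lem:Psi}.

To prove \eqref{eq:claim}, fix a unit vector $e$, and let $p_\lambda$ be the density of $\chi^2_{d+2}(\lambda)$. We use the identities
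\[
\E[ue^{\langle u,x\rangle}]=\frac xd\;{}_0F_1\Big(\frac d2+1;\frac{\|x\|^2}4\Big),\qquad\frac{p_\lambda(y)}{p_0(y)}=e^{-\lambda/2}\,{}_0F_1\Big(\frac d2+1;\frac{\lambda y}4\Big).
\]
They give $\langle e,A(\lambda)\rangle=\E[H(Z)\langle e,Z\rangle(p_\lambda/p_0)(\|Z\|^2)]$. The density of $\|Z\|^2$ is $(d/y)p_0(y)$. Hence
\[
\langle e,A(\lambda)\rangle=\int fp_\lambda,\qquad\langle e,\nabla\alpha(0)\rangle=\int fp_0,\qquad f(y)=\frac dy\,\E\big[H(Z)\langle e,Z\rangle\,\big|\,\|Z\|^2=y\big].
\]
Here $f(y)^2\le d/y$, and $\int(d/y)p_\lambda\le1$. We must bound $\int fq$, where $q=\int\cK_\gamma(\lambda)p_\lambda\,d\lambda-p_0$.

Let $\mathcal Y=\{y\ge de^{-2L}:|y-d|\le L^2\sqrt d\}$. By \citet[Lemma 8.1]{Birge},
\[
\P\big(|\chi^2_D(\lambda)-D-\lambda|\ge2\sqrt{(D+2\lambda)x}+2x\big)\le2e^{-x}.
\]
Use this with $x=2L$, and use Markov's inequality for $d/y$. Since $L/\gamma\le L\sqrt d/\eta$, we get $\int_{\mathcal Y^c}p_\lambda\le3e^{-2L}$ for $\lambda\le L/\gamma$ and large $L$. Thus $\int_{\mathcal Y^c}|f|p_\lambda$ is at most $2e^{-L}$ for these $\lambda$, and at most $1$ for all $\lambda$. Since $|\cK_\gamma(\lambda)|\le3be^{-\gamma\lambda}$ and $b/\gamma\le CL/\eta$, it follows that $\int_{\mathcal Y^c}|fq|\le C_\eta Le^{-L}$.

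On $\mathcal Y$ we use the Cauchy--Schwarz inequality. If $L^2\sqrt d\le d/2$, then $\int_{\mathcal Y}f^2\le4L^2\sqrt d$. Otherwise $\int_{\mathcal Y}f^2\le d\log((1+L^2)e^{2L})\le CL^3\sqrt d$. By \eqref{eq:chi},
\[
\int q(y)e^{-ity/2}dy=-(1+it)^{-d/2-1}S(z(t)).
\]
The quantity $|S(z(t))|^2(1+t^2)^{-d/2}$ is at most $e^{-2L'}$ by Proposition \ref{prop:kernel}(b), and it is at most $(1+t^2)^{-d/2}$. Take the geometric mean of these bounds with weights $1-1/L$ and $1/L$. Plancherel's theorem gives
\[
\|q\|_2^2\le Ce^{-2L'}\int_\R(1+t^2)^{-1-d/(2L)}dt\le Ce^{-2L'}\sqrt{L/d}.
\]
Hence $\int_{\mathcal Y}|fq|\le CL^2e^{-L'}$, and \eqref{eq:claim} follows.\qed

\subsection{The Lower Bound for Gaussian Inputs}\label{app:lower}

Rescale so that $J=1$. Apply Section \ref{sec:formula} with $L=(1-\eta)\ell/2$, so that $4bd^2/n=(1+O(\sqrt\eta))R^*(1)$. For a profile $F$ put
\[
r(\theta)=2\sqrt{(1-\eta)b}\,\|\theta\|,\qquad A_F(\theta)=\int_0^1\omega_F(\beta)\Re\bar\cK\big(\beta r(\theta)^2/4\big)\,d\beta .
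\]
Then $A_F(0)=F(0)$ and $|A_F|\le\|\omega_F\|_1$. The Cauchy--Schwarz inequality in $\beta$ gives
\begin{equation}\label{eq:profile}
\sup_\theta\,r(\theta)\,|A_F(\theta)-F(r(\theta))|\le2\|\omega_F\|_2\|\bar\cK-\cK_0\|_2=o(1).
\end{equation}

Split the input into $X_1=\sqrt{1-\eta}X+\sqrt\eta Z$ and $X_2=\sqrt\eta X-\sqrt{1-\eta}Z$. These are independent, with identity covariance and means $\sqrt{1-\eta}\,\theta$ and $\sqrt\eta\,\theta$. By Proposition \ref{prop:kernel}(a) and \eqref{eq:dilate}, $A_F(\theta)$ is the mean of a function of $X_1$ bounded by $\|\omega_F\|_1e^L$. Also $\sin\langle v,\theta\rangle=e^{\|v\|^2/(2\eta)}\E\sin(\langle v,X_2\rangle/\sqrt\eta)$. So for some $c_{F,\eta}>0$,
\begin{equation}\label{eq:realize}
2c_{F,\eta}e^{-L}\sin\langle v,\theta\rangle A_F(\theta)\in\cA\qquad\text{whenever }\|v\|\le1.
\end{equation}

Fix a profile $\xi$ with $|\xi|\le\xi(0)=1$. Take the profile
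\[
F(r)=\xi(\eta r)\frac{\sin((1-\eta)r)}{(1-\eta)r},
\]
and put $\epsilon=c_{F,\eta}e^{-L}$. Consider systems with outputs $\pm1$ and means $\alpha_v(\theta)=\epsilon\sin\langle v,\theta\rangle A_F(\theta)$. Then $\nabla\alpha_v(0)=\epsilon v$ and $\sup|\alpha_v|=o(1)$. By \eqref{eq:profile}, the trace of the Fisher information about $v$ in one run at $\theta$ is
\[
\frac{\|\nabla_v\alpha_v(\theta)\|^2}{1-\alpha_v(\theta)^2}\le\epsilon^2\,\frac{\sin^2((1-\eta)r(\theta))+o(1)}{4(1-\eta)^3b}.
\]
The scores of successive runs are martingale differences, so their expected informations add for any sequential procedure.

Give the coordinates of $v$ independent priors with density $\sqrt d\cos^2(\pi\sqrt d\,v_j/2)$ on $|v_j|\le d^{-1/2}$. Each prior has Fisher information $\pi^2d$. The van Trees inequality \citep{GillLevit} states that the Bayes MSE for $v_j$ is at least $1/(\pi^2d+\bar I_j)$, where $\bar I_j$ is the prior mean of the information about $v_j$. Let $\bar s\le1$ be the Bayes expectation of the average of $\sin^2((1-\eta)r(\theta))$ over the $n$ sampled points. Summing over $j$ and using convexity of $1/x$,
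\begin{equation}\label{eq:trees}
\text{Bayes MSE for }\epsilon v\ \ge\ \frac{\epsilon^2d^2}{\pi^2d^2+\sum_j\bar I_j}\ \ge\ \frac{4(1-\eta)^3bd^2}{n(\bar s+o(1))}\ \ge\ \frac{(1-C\sqrt\eta)R^*(1)}{\bar s+o(1)}.
\end{equation}
The middle step uses $bd^2\le C(dL)^{3/2}=o(n\epsilon^2)$, which holds because $n\epsilon^2=c_{F,\eta}^2d^{3/2}e^{\eta\ell}$. Letting $\eta\to0$ proves Theorem \ref{thm:main} under Assumption \ref{ass:gauss}.\qed

\subsection{Comparing General Inputs with Gaussian Inputs}

In the rest of this appendix, $c$ and $O(\cdot)$ may depend on $\eta$ and on the input family. A quantity is \emph{negligible} if it is $O(e^{-cN})$ for some $c>0$. Since $d\le n$ and $N/\log n\to\infty$, multiplication by powers of $n$, $d$ and $N$ preserves this property.

\begin{lemma}\label{lem:saddle}
Let $\Phi$ be holomorphic on $|z|\le2R$ and real on the real axis. Suppose that $|\Phi''-v|\le v/10$ there and $|\Phi'(0)|\le vR/10$, for some $v>0$. If $vR^2$ exceeds an absolute constant, then $\int_{-R}^Re^{\Phi(iy)}dy>0$.
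\end{lemma}

\begin{proof}
The integral is real by symmetry. There is a real $z_0$ with $|z_0|\le R/9$ and $\Phi'(z_0)=0$. Then $|\Phi(z)-\Phi(z_0)-v(z-z_0)^2/2|\le v|z-z_0|^2/20$. Move the path to $\Re z=z_0$ and divide by $e^{\Phi(z_0)}$. The vertical part has real part at least $\int_{-R}^R(2e^{-vy^2/2}-e^{-9vy^2/20})dy\ge2/\sqrt v$. The horizontal parts contribute at most $Re^{-2vR^2/5}<2/\sqrt v$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Under Assumption \ref{ass:general}, the following hold with uniformly negligible errors in total variation.
\begin{itemize}
\item[(a)] Let $J_\eta=(1+\eta)J$. Some Markov kernel maps $\mathcal N(s,1)$ to $P_{s/\sqrt{J_\eta}}^{\otimes N}$ for all $|s|\le c\sqrt N$.
\item[(b)] Some Markov kernel maps $P_\theta^{\otimes N}$ to $\tau(\theta)\mathcal N(s(\theta),1)+(1-\tau(\theta))\delta_{\rm fail}$ for all $\theta\in\Theta$. Here $s(0)=0$ and $s'(0)^2\ge(1-7\eta)J$. On a fixed neighborhood of $0$, $1-\tau$ is negligible and $|s'|+|s''|=O(\sqrt N)$.
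\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard normal density, and let $R=\delta\sqrt N$ with $\delta$ small. By the Schwarz lemma, $|l(\theta,\cdot)|=O(|\theta|\bar l)$. Hence $\bar l$, and by Cauchy's estimates the derivatives of $l$, have uniformly bounded exponential moments under $P_\theta$ for $\theta$ near $0$.

(a) For complex $z$, let $\Lambda_z=\exp\sum_{i\le N}l(z/\sqrt{J_\eta},X_i)$. By analytic continuation, $\E_0\Lambda_z=1$. For real $x$, let $\E^x$ denote expectation under $\Lambda_xP_0^{\otimes N}$. The function $\E_0e^{l(a+ib)+l(a-ib)-l(a)}$ is analytic near $(a,b)=(0,0)$, even in $b$, and equal to $1$ when $b=0$. Since $\E_0l''(0)=-I$, it equals $1+b^2(I+o(1))$ as $(a,b)\to0$. So, with $v=\eta/(1+\eta)$ and $\delta$ small,
\begin{equation}\label{eq:L2}
\big(\E^x|\Lambda_{x+iy}/\Lambda_x|^2\big)^{1/2}\varphi(y)\le e^{-vy^2/4}\qquad(|x|,|y|\le R).
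\end{equation}
For $|x|\le R$, define the real signed density $q_x=\int_{-R}^R\Lambda_{x+iy}\varphi(y)dy$ with respect to $P_0^{\otimes N}$. Its total mass differs negligibly from $1$.

Put $\Phi(z)=z^2/2+\log(\Lambda_{x+z}/\Lambda_x)$, so that $\Phi''(z)=1+J_\eta^{-1}\sum_il''((x+z)/\sqrt{J_\eta},X_i)$. We have $l''(\theta)=l''(0)+O(|\theta|\bar l)$, $\E^xl''(0)=-I+O(\delta)$ and $\E^x\Phi'(0)=0$. By Chernoff's bound, for small $\delta$ the hypotheses of Lemma \ref{lem:saddle} hold outside an event of negligible probability under $\Lambda_xP_0^{\otimes N}$. Outside this event $q_x>0$. By \eqref{eq:L2} and the Cauchy--Schwarz inequality, the negative part of $q_x$ has negligible mass. Take its normalized positive part as the kernel, and define the kernel arbitrarily for $|x|>R$.

For $|s|\le R/2$, the mixture $\int_{-R}^Rq_x\varphi(x-s)dx$ is an integral over a square in the variable $x+iy$. By the mean value property, the disc of radius $R/2$ about $s$ contributes $(1-e^{-R^2/8})\Lambda_s$. By \eqref{eq:L2}, the rest has negligible $L^1$ norm. This proves (a).

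(b) Truncate, center and rescale the score to get a bounded function $\psi$ with
\[
\E_0\psi=0,\qquad\E_0\psi^2=1-4\eta,\qquad(\E_0[\psi\,l'(0)])^2\ge(1-5\eta)I .
\]
Put $N'=(1-2\eta)N$ and $s(\theta)=\sqrt{N'}\,\E_\theta\psi$. Declare failure if the average of $\psi^2$ over the first $\lfloor\eta N\rfloor$ inputs exceeds $1-3\eta$, and let $1-\tau(\theta)$ be the probability of this. By Hoeffding's inequality, $1-\tau$ is negligible near $0$, and $\tau(\theta)$ is negligible if $\E_\theta\psi^2>1-2\eta$. It remains to produce $\mathcal N(s(\theta),1)$ from the other inputs when $\E_\theta\psi^2\le1-2\eta$.

Take a Poisson number of them, with mean $N'$. They run out with negligible probability, so we may treat the supply as unlimited. Put $a_i=\psi(X_i)/\sqrt{N'}$ and
\[
q(x)=\prod_i(1-a_i\partial_x)\varphi(x)=\frac1{2\pi}\int_\R e^{-y^2/2-iyx}\prod_i(1+iya_i)\,dy .
\]
Then $q$ is real and $\int q=1$. We have $\E\prod_i(1+iya_i)=e^{iys(\theta)}$ and $\E\prod_i|1+iya_i|^2\le e^{(1-2\eta)y^2}$. Hence $\E q(x)=\varphi(x-s(\theta))$ and $\sup_x\E q(x)^2=O(1)$. Put $v=1-\sum_ia_i^2$. The event $\mathcal G=\{v\ge\eta\}$ fails with negligible probability. Therefore $\E[q(x);\mathcal G]-\varphi(x-s(\theta))$ is negligible, uniformly in $x$.

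On $\mathcal G$, the negative part of $q$ has negligible mass. To see this, put $x'=x-\sum_ia_i$. If $|x'|\le vR/10$, Lemma \ref{lem:saddle} applies to $\Phi(z)=z^2/2-zx+\sum_i\log(1+za_i)$, because $|za_i|=O(\delta)$. The integral over $|y|>R$ is negligible, since its integrand is bounded by $e^{-vy^2/2}$. For the other $x$, move the path to $\Re z=x'/2$ and use $|1+w|\le e^{\Re w+|w|^2/2}$. This gives $|q(x)|=O(e^{-x'^2/4})$, whose integral over these $x$ is negligible.

On $\mathcal G$, draw the output from the normalized positive part of $q$; otherwise draw it from $\varphi$. The output density is at least $\varphi(x-s(\theta))-\epsilon_N$ for all $x$, with $\epsilon_N$ negligible. The total variation error is thus at most $\int\min\{\varphi,\epsilon_N\}$, which is negligible.
\end{proof}

\subsection{Completing the Proofs under Assumption \ref{ass:general}}

We use the following observation. Suppose that a function $D$ is negligible on a fixed neighborhood of $0\in\R$, and that $D''=O(N)$ there. Then $D'(0)$ is negligible, since $|D'(0)|\le\sup|D|/h+O(Nh)$ for all small $h$. Along each coordinate axis, every performance measure has second derivative $O(N)$ near $0$, by differentiation under the integral.

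\textbf{Proof of \eqref{eq:bias}:} Apply the kernel of Lemma \ref{lem:transfer}(a) to each coordinate of a Gaussian input, and feed the result to the given system. This gives $\tilde\alpha\in\cA$ such that $\alpha(s/\sqrt{J_\eta})-\tilde\alpha(s)$ is negligible for $\|s\|_\infty\le R_1=c\sqrt N$. By the observation, $\nabla\alpha(0)-\sqrt{J_\eta}\nabla\tilde\alpha(0)$ is negligible. Since $J'\ge J_\eta$, the Gaussian case gives \eqref{eq:bias}, provided that
\[
d\int_0^\infty|\mu(\lambda)|\lambda^{-1/2}\,\P(\sqrt\lambda\|u\|_\infty>R_1)\,d\lambda
\]
is smaller than every power of $1/n$. We have $|\mu(\lambda)|=O(be^{-\gamma\lambda})$. The probability vanishes for $\lambda\le R_1^2$ and is at most $2de^{-dR_1^2/(2\lambda)}$. For $\lambda>R_1^2$,
\[
\frac{\gamma\lambda}2+\frac{dR_1^2}{2\lambda}\ge\max\Big\{\frac{\gamma R_1^2}2,\ R_1\sqrt{\gamma d}\Big\}.
\]
If $d\le L$, then $\gamma=\eta$. If $d>L$, then $\gamma d=\eta\sqrt{Ld}\ge c\log n$. In both cases the right side divided by $\log n$ tends to infinity, as required. The bound \eqref{eq:var} does not depend on the inputs.

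\textbf{Proof of the lower bound:} Apply the kernel of Lemma \ref{lem:transfer}(b) to each stream. If no stream fails, feed the resulting vector to the system $\alpha_v$ of Appendix \ref{app:lower}. Otherwise output a fair sign. Up to negligible errors, this system has mean
\[
\tau(\theta_1)\cdots\tau(\theta_d)\,\alpha_v(s(\theta_1),\dots,s(\theta_d)),
\]
and by the observation its gradient at $0$ is $s'(0)\epsilon v$.

Any procedure for these systems can be run on the Gaussian ones. Query $(s(\theta_j))_j$, and replace the output by a fair sign with probability $1-\prod_j\tau(\theta_j)$. The two laws of the $n$ observations differ negligibly. We may project the estimate onto the ball of radius $\sqrt J$, which contains every gradient by the Cauchy--Schwarz inequality. Then the two risks also differ negligibly. By \eqref{eq:trees}, $R_n\ge(1-C\sqrt\eta-o(1))s'(0)^2R^*(1)$. Letting $\eta\to0$ completes the proof of Theorem \ref{thm:main}.\qed

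\section{Proof of Theorem \ref{thm:pilot}}\label{app:pilot}

\textbf{Proof of (i):} We have $p\le C_\eta(K+1)$. The pilot therefore uses $2p(K+1)n_0\le C_\eta(K+1)^2n/\sqrt d=o(n)$ runs.

Write $r_k=R^*(J_k)$, $e_k=\E W(J_k)$ and $D_{jk}=\|e_j-e_k\|^2$. Fix $j>k$, and put $x=\eta r_j$ and $D=D_{jk}$. Since $u$ is uniform on the sphere, \eqref{eq:W} and \eqref{eq:var} give $\E\langle e,W(J_j)\rangle^2\le2nr_j/d$ for each unit vector $e$. So the covariance $\Sigma$ of $\bar W_{ji}-\bar W_{ki}$ has operator norm at most $x/(500\sqrt d)$. Each inner product in Step 1 has mean $D$ and variance
\[
2(e_j-e_k)^\top\Sigma(e_j-e_k)+\operatorname{tr}\Sigma^2\le xD/250+x^2/500^2 .
\]
By Chebyshev's inequality, it exceeds $x$ with probability at most $1/16$ if $D\le x/2$. It is at most $x$ with probability at most $x/(16D)$ if $D\ge2x$. At least half of $p$ independent events of probability $q$ occur with probability at most $(4q)^{p/2}$. Hence
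\begin{equation}\label{eq:tests}
\P(T_{jk}>x)\le2^{-p}\ \text{ if }D\le x/2,\qquad\P(T_{jk}\le x)\le2^{-p}x/D\ \text{ if }D\ge2x.
\end{equation}

Let $k^*$ be the least $k$ with $J_k\ge(1+\eta)J$, so that $r_{k^*}\le(1+\eta)^2R^*(J)$. By \eqref{eq:bias}, $\|e_k-\nabla\alpha(0)\|^2=o(r_k)$ uniformly for $k\ge k^*$. Thus $\P(\widehat k>k^*)\le K2^{-p}$ by \eqref{eq:tests}. Given the pilot, the MSE is at most
\[
(1+C\eta^{1/3}+o(1))\,r_{\widehat k}+\|e_{\widehat k}-\nabla\alpha(0)\|^2 .
\]
The event $\widehat k>k^*$ therefore contributes at most $2r_KK2^{-p}\le2\eta r_0$ to the MSE. The event $\widehat k=k<k^*$ implies $T_{k^*k}\le\eta r_{k^*}$. So \eqref{eq:tests} gives
\[
\E\big[D_{k^*\widehat k};\ \widehat k\le k^*\big]\le2\eta r_{k^*}+K2^{-p}\eta r_{k^*}\le3\eta r_{k^*}.
\]
The total MSE is at most $(1+C\eta^{1/3}+o(1))r_{k^*}$, which proves (i).

\textbf{Proof of (ii):} Rescale so that $J_-=1$, and use the notation of Appendix \ref{app:lower}. The procedure is asymptotically minimax at $J=1$, so \eqref{eq:trees} forces $\bar s\ge1-C\sqrt\eta$ for large $n$. Hence there is a $v$ such that, under the system $\alpha_v$, the sampled points $\theta^{(1)},\dots,\theta^{(n)}$ satisfy
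\begin{equation}\label{eq:rigid}
\E\sum_{i=1}^n\cos^2\big((1-\eta)r(\theta^{(i)})\big)\le C\sqrt\eta\,n .
\end{equation}
We add a component that nearly vanishes at these points. The function
\[
F_1(r)=\cos\big((1-\eta)r/\sqrt\kappa\big)\,\xi\big((1-\kappa^{-1/2})r\big)
\]
is a profile. Put $\phi(\theta)=\sin(\theta_1)A_{F_1}(\sqrt\kappa\,\theta)$, so that $\|\nabla\phi(0)\|=1$. Since $r\xi(r)$ is bounded, \eqref{eq:profile} gives
\begin{equation}\label{eq:hidden}
b\,\phi(\theta)^2\le C_\kappa\cos^2((1-\eta)r(\theta))+o(1).
\end{equation}

Let $t=\eta^{-1/4}\sqrt{b/n}$, so that $te^L\to0$. When $J=\kappa$, \eqref{eq:dilate} and \eqref{eq:realize} show that $\alpha_v$ and $t\phi$ are means of functions of the input bounded by $1/2$ and $o(1)$, respectively. So $\alpha_v$ and $\alpha_v+t\phi$ are both performance measures of systems with outputs $\pm1$ at $J=\kappa$. Both are uniformly $o(1)$. By the chain rule, \eqref{eq:rigid} and \eqref{eq:hidden}, the Kullback--Leibler divergence between the laws of the observations under $\alpha_v$ and under $\alpha_v+t\phi$ satisfies
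\[
\mathrm{KL}\le Ct^2\,\E\sum_i\phi(\theta^{(i)})^2\le C_\kappa+o(1).
\]
The two gradients are at distance $t$. By the two-point bound \citep[Chapter 2]{Tsybakov}, one of the two MSEs is at least $t^2e^{-\mathrm{KL}}/16$. This is at least $c_\kappa\eta^{-1/2}d^{-2}R^*(\kappa)$, with $c_\kappa>0$ independent of $\eta$. Since $d$ is bounded and $\eta$ is arbitrary, (ii) follows.

For the last assertion, if $d\to\infty$, let $\eta\to0$ slowly in (i). Otherwise apply (ii) along a subsequence on which $d$ is bounded.\qed

\end{document}
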